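# The Limits of Sign Propagation with Multivalued Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign propagation in qualitative probabilistic networks relies on a symmetry of influences that fails for variables with more than two values. We ask whether another definition of positive influence can restore it, considering every definition that agrees with the usual one on two-valued variables and allows arbitrary priors. Suppose that propagation is correct under such a definition, and that all arcs into a node are positive. If the parents are binary, the node carries at most one bit about them. If they are multivalued and the node carries $B$ bits, its table is within total variation $\exp(4-2^{B-1})$ of a table that depends on one parent. Conversely, we give an explicit definition under which summing signs over trails is correct, and yields symmetric conclusions, in all finite multiply connected networks. It is the weakest possible for fully signed nodes with binary parents. Earlier observations are allowed under a positivity assumption, with trails that may reuse a common effect and with intercausal signs only for directly observed effects.

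## Introduction

A qualitative calculus is useful only if its conclusions hold for every numerical model that it describes. In a qualitative probabilistic network (QPN) [Wellman, 1990], the description is a directed acyclic graph with signs on its arcs. Druzdzel and Henrion [1993a] proposed to find the effect of an observation by multiplying signs along each trail and adding the results. Evidence often travels against the arcs, so their method rests on the claim that influences are symmetric.

The claim holds for binary variables. Carter [2022] pointed out that it fails for three values, as is known from the theory of dependence [Lehmann, 1966], and that propagation can therefore return wrong signs. He asked which definition of influence should replace the original one, and suggested the monotone likelihood ratio property and two-way stochastic dominance as candidates. The first is exactly what is needed for a single cause with an arbitrary prior [Milgrom, 1981]. Other reversals between a signal and its posterior are given by Chambers and Healy [2011]. Weaker conclusions, about covariances, can be drawn under the original definition [Esary *et al.*, 1967; VanderWeele and Robins, 2010], but they do not compare one reading of a variable with another.

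These results concern particular definitions. The main contribution of this paper is a limit on all of them, subject only to agreement with the binary calculus. A node through which signs can be propagated either carries little information or depends almost entirely on one parent (Theorem 1). For deterministic nodes, the alternatives are two outcomes or a single decisive parent, which recalls the theorem of Gibbard [1973] and Satterthwaite [1975] on voting. A related limit needs neither loops nor agreement with the binary calculus (Theorem 2).

We then identify the tables with binary parents that can be used, and show that they carry at most one bit (Theorem 3). The same condition, imposed on arbitrary finite variables, makes the trail rule correct (Theorem 5). It also says exactly where a first observation can safely be entered in an ordinary QPN (Theorem 6).

Variables take finitely many linearly ordered values. The *table* of a node $c$ gives a distribution $K_x$ of $c$ for each configuration $x$ of its parents, and $K_x(i)$ is the probability of outcome $i$. Configurations are ordered coordinatewise, with lowest element $\mathbf 0$ and highest element $\mathbf 1$. Inequalities between vectors are entrywise, and $d(p,q)=\sum_i(p(i)-q(i))^+$ is total variation distance. Arcs and links of sign $0$ are omitted. Reversing the order of a variable exchanges $+$ and $-$ on its arcs, so we state results for positive signs.

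## Qualitative Probabilistic Networks

We begin with the definition of Wellman [1990].

**Definition 1 (qualitative influence)** *A parent $a$ positively influences $c$ if raising $a$, with the other parents fixed, never lowers $\Pr(c\ge i)$ for any $i$.*

An arc is labeled $+$, $-$, or $?$, the last imposing no condition. The sign of a path is the product of its signs, and is $?$ if any of them is $?$.

**Definition 2 (likelihood order)** *For real vectors $p,q$ indexed by outcomes, write $p\preceq q$ if*
$$p(i)\,q(j)\ \ge\ p(j)\,q(i)\qquad\text{for all } i<j .$$

For distributions this is the monotone likelihood ratio order. We will also use it when $q$ is a difference of distributions. It is preserved by nonnegative combinations in either argument, and $p\preceq q$ is equivalent to $p\preceq q-p$. By Bayes' rule, for a nondegenerate binary variable $u$, the posterior $\Pr(u=1\mid c)$ is nondecreasing on the support of $c$ exactly when
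$$\Pr(c\mid u=0)\preceq\Pr(c\mid u=1).$$

**Lemma 1 (likelihood order)** *Let $p\preceq q$ be distributions.*

*(a) Every upper tail probability of $q$ is at least that of $p$, and the largest difference equals $d(p,q)$.*

*(b) If $j$ is the highest outcome with $q(j)>0$, then $p\ge \frac{p(j)}{q(j)}\,q$. Hence $d(p,q)\le 1-p(j)/q(j)$.*

*(c) If $q\preceq r$ for a distribution $r$, then $(1-d(p,r))\,q\le p+r$.*

**Proof:** If $q(i)>p(i)$ and $j>i$, then $q(j)\ge p(j)$. So $q-p$ changes sign at most once, from negative to positive, which gives (a). Part (b) is the defining inequality for the pairs $(i,j)$.

For (c), summing the defining inequalities gives
$$q(i)\sum_{j\ge i}p(j)\le p(i),\qquad q(i)\sum_{j<i}r(j)\le r(i).$$
The two sums add up to at least $1-d(p,r)$. □

We now describe the possible replacements for Definition 1.

**Definition 3 (criterion of influence)** *A criterion is any rule that decides, from the table of a node, which arcs into it may be labeled $+$.*

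*It is conservative if it agrees with Definition 1 whenever the parents are binary and the node has at most two possible outcomes.*

*It is sound if, in every network whose arcs are all positive, and for all priors on the roots, $\Pr(u=1\mid c)$ is nondecreasing in $c$ for every node $c$ and every binary root $u$.*

Soundness asks for only a small part of what sign propagation promises. It involves one observation, no conflicting signs, and no intercausal reasoning.

A small example shows why even this is hard to achieve. Two independent faults $u$ and $s$ can occur in a machine. Alarm $a$ responds to either fault, alarm $b$ responds to $s$ alone, and a display shows the number $c=a+b$ of active alarms. The reading $c=1$ proves that $u$ has occurred. The higher reading $c=2$ leaves $u$ at its prior probability. Yet every arc satisfies the likelihood order for each setting of the other parents. Both of the candidates mentioned in the introduction are therefore unsound.

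Two quantities will measure what a sound criterion must exclude.

**Definition 4 (resolution and residual influence)** *The resolution of a table is*
$$N=\sum_i\max_x K_x(i).$$
*Let $L_{a,t}$ and $U_{a,t}$ be the rows in which parent $a$ has value $t$ and all other parents are at their lowest and highest values, respectively. Put*
$$\varepsilon_a=\max_t d(L_{a,t},U_{a,t}),\qquad \varepsilon=\min_a\varepsilon_a .$$

For a deterministic table, $N$ is the number of possible outcomes. In general, $\log_2N$ is the maximal leakage [Issa *et al.*, 2020]. It bounds the mutual information between $c$ and its parents, because each row has relative entropy at most $\log_2N$ from the distribution $\max_xK_x/N$.

If the rows increase in the likelihood order, Lemma 1(a) shows that every $K_x$ is within $\varepsilon_a$ of $L_{a,x_a}$. Thus a small $\varepsilon$ means that one parent nearly determines the row.

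## Limits on Qualitative Influence

Call three configurations $x\le y\le z$ a *triple* if no coordinate changes in both steps. A table *passes the triple test* if, for every triple,
$$K_z\preceq K_y-K_x\qquad\text{and}\qquad K_x\preceq K_z-K_y. \tag{1}$$

Taking $z=y$ shows that such a table has $K_x\preceq K_y$ whenever $x\le y$. Reversing the orders of $c$ and of all its parents exchanges the two conditions in (1). We call this the *mirror symmetry*.

**Lemma 2 (triple test)** *If a sound conservative criterion makes all arcs into $c$ positive, then the table of $c$ passes the triple test.*

**Proof:** Take independent binary roots $u$ and $s$, with $u$ fair and $\Pr(s=0)=h>0$. Let the parents that change between $x$ and $y$ take their higher value when $u\vee s$ holds. Let those that change between $y$ and $z$ take their higher value when $s$ holds. Keep the others constant. All the new arcs are positive, because the criterion is conservative. Soundness gives
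$$(1-h)K_z+hK_x\ \preceq\ (1-h)K_z+hK_y .$$
Hence $(1-h)K_z+hK_x\preceq K_y-K_x$, and letting $h\to0$ gives the first condition.

For the second, drive the first group by $s$ and the second by $u\wedge s$, and let $h\to1$. □

**Theorem 1 (dominant parent)** *Suppose that a table passes the triple test. If $\varepsilon>0$, there is a vector $r\ge0$ of total mass at most $2\ln(1/\varepsilon)$ such that*
$$K_x\le 4K_{\mathbf 0}+4K_{\mathbf 1}+r\qquad\text{for all }x .$$
*Consequently*
$$\varepsilon\le e^{\,4-N/2}.$$
*If the table is deterministic, it has at most two possible outcomes or depends on only one parent.*

**Proof:** Put $\tau=d(K_{\mathbf 0},K_{\mathbf 1})$. If $\tau\le3/4$, Lemma 1(c) gives the first claim with $r=0$. Assume that $\tau>3/4$.

Consider a triple $x\le y\le z$, and let $j$ be the highest outcome in the support of $K_z$. Both $K_x$ and $K_y$ vanish above $j$, and $K_y(j)\le K_z(j)$. Applying (1) to the pairs $(i,j)$ gives
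$$K_y-K_x\ \le\ \frac{K_y(j)}{K_z(j)}\,K_z\ \le\ K_z . \tag{2}$$

Let $j^*$ be the highest outcome in the support of $K_{\mathbf 1}$, and write $\tau_a(t)=d(L_{a,t},U_{a,t})$. The rows $L_{a,t}$, $U_{a,t}$, $K_{\mathbf 1}$ come from a triple. So (2) gives
$$U_{a,t}\le L_{a,t}+K_{\mathbf 1},\qquad U_{a,t}(j^*)\ge\tau_a(t)\,K_{\mathbf 1}(j^*), \tag{3}$$
the second inequality by summing positive parts.

*Step 1: every row is bounded through the rows $U_{a,t}$.* We show that
$$K_x\le K_{\mathbf 0}+\max_aU_{a,x_a}, \tag{4}$$
with the maximum taken entrywise. Raise the parents one at a time from $\mathbf 0$ to $x$, and let $\delta_a$ be the change in the row when $a$ is raised. Following this step by raising all other parents to their highest values produces a triple. Hence $U_{a,x_a}\preceq\delta_a$.

Let $j$ be the highest outcome in the support of $K_x$. By Lemma 1(a), each $\delta_a$ vanishes above $j$, each $\delta_a(j)$ is nonnegative, and $\sum_a\delta_a(j)\le K_x(j)$.

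If $U_{a,x_a}$ has mass above $j$, then $U_{a,x_a}\preceq\delta_a$ forces $\delta_a\le0$, so $\delta_a=0$. Otherwise $U_{a,x_a}(j)\ge K_x(j)$, and we use the pairs $(i,j)$. In both cases,
$$\delta_a\le\frac{\delta_a(j)}{K_x(j)}\,U_{a,x_a}.$$
Summing over $a$ proves (4).

*Step 2: all parents but one contribute a bounded amount.* Write lo and hi for the extreme values of a parent. Call $a$ *exceptional* if both $\tau_a(\mathrm{lo})$ and $\tau_a(\mathrm{hi})$ are less than $\tau/2$. For $a\ne b$ we have $L_{b,\mathrm{hi}}\preceq U_{a,\mathrm{lo}}\preceq K_{\mathbf 1}$. Therefore
$$\tau\le d(K_{\mathbf 0},U_{a,\mathrm{lo}})+d(U_{a,\mathrm{lo}},K_{\mathbf 1})\le\tau_a(\mathrm{lo})+\tau_b(\mathrm{hi}).$$
So at most one parent is exceptional.

If $\tau_a(\mathrm{lo})\ge\tau/2$, then (3) and Lemma 1(b), applied to $U_{a,\mathrm{lo}}\preceq U_{a,t}$, give
$$U_{a,t}\le\frac2\tau\,U_{a,\mathrm{lo}}\le\frac2\tau\,(K_{\mathbf 0}+K_{\mathbf 1}).$$
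If $\tau_a(\mathrm{hi})\ge\tau/2$, mirror symmetry gives the same final bound for $L_{a,t}$. By (3) and $\tau>3/4$, every parent that is not exceptional satisfies
$$U_{a,t}\le\tfrac83(K_{\mathbf 0}+K_{\mathbf 1})+K_{\mathbf 1}. \tag{5}$$

*Step 3: the exceptional parent.* Suppose that $a$ is exceptional. Number its values consecutively, and choose $t_0$ with $\tau_a(t_0)=\varepsilon_a\ge\varepsilon$. Put
$$r_1=\sum_{t_0\le t<\mathrm{hi}}(U_{a,t}-U_{a,t+1})^+ .$$
Then $U_{a,t}\le K_{\mathbf 1}+r_1$ for $t\ge t_0$. By Lemma 1(b) and (3), the mass of $r_1$ is at most
$$\sum_{t_0\le t<\mathrm{hi}}\left(1-\frac{U_{a,t}(j^*)}{U_{a,t+1}(j^*)}\right)\le\ln\frac{K_{\mathbf 1}(j^*)}{U_{a,t_0}(j^*)}\le\ln\frac1\varepsilon .$$
Mirror symmetry gives a vector $r_0\ge0$, with the same bound on its mass, such that $L_{a,t}\le K_{\mathbf 0}+r_0$ for $t\le t_0$. With $r=r_0+r_1$, (3) yields
$$U_{a,t}\le K_{\mathbf 0}+K_{\mathbf 1}+r\qquad\text{for all }t.$$
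If no parent is exceptional, take $r=0$. Together with (4) and (5), this proves the first claim.

Summing over outcomes gives $N\le8+2\ln(1/\varepsilon)$, which is the second claim. It is trivial when $\varepsilon=0$.

A deterministic table has $\varepsilon\in\{0,1\}$. If $\varepsilon=0$, it depends on one parent. If $\varepsilon=1$, then $r=0$, and only the outcomes at $\mathbf 0$ and $\mathbf 1$ can occur. □

For example, if a node carries five bits about its parents, then all parents but one can jointly move its distribution by less than $10^{-5}$. No sound conservative criterion accepts the sum, maximum, or minimum of two variables with values in $\{0,1,2\}$.

The logarithm in Theorem 1 cannot be removed. Let $\Gamma(i)=2^{-i-1}$ for $0\le i<m$ and $\Gamma(m)=2^{-m}$. Let $\Gamma_t$ be $\Gamma$ conditioned on $i\ge t$, and let $\Gamma'$ be $\Gamma$ conditioned on $i<m$. For $0\le t\le m$ and binary $v$, set $K_{t,v}=\Gamma_t$, except that $K_{0,0}=\Gamma'$.

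The rows increase in the likelihood order, so only triples with three distinct rows need checking. These rows are $\Gamma',\Gamma,\Gamma_t$ with $t>0$. Divided by $\Gamma$, their values on the ranges $i<t$, $t\le i<m$, and $i=m$ are
$$(\beta,\beta,0),\qquad(1,1,1),\qquad(0,\alpha,\alpha),$$
with $\alpha,\beta>1$. These satisfy (1). The table has $\varepsilon=2^{-m}$ and $N\ge1+m/2$.

One might hope to escape Theorem 1 by giving up conservativity or by avoiding loops. Arbitrary priors alone already force a similar tradeoff.

**Theorem 2 (two independent causes)** *Let $c$ have two parents $a$ and $b$, both roots. Suppose that, for all priors, every upper tail probability of $a$ and of $b$ is nondecreasing in the observed value of $c$. Fix a value $v_0$ of $b$, and put*
$$\ell=\sum_t d(K_{t,v_0},K_{t+1,v_0}),$$
*summing over consecutive values of $a$. Then $\varepsilon_a\le16\,e^{-\ell/8}$.*

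**Proof:** Two-point priors show that the table increases in the likelihood order in either parent after any averaging over the other. Spread each outcome uniformly over a unit interval. This preserves $\preceq$ and $d$, and makes the tails $S_p(\theta)=\Pr_p(c>\theta)$ continuous.

Let $p\preceq q$, and suppose that $s=S_p(\theta)$ and $s'=S_q(\theta)$ lie in $(0,1)$. Integrating the defining inequalities gives $S_p\ge(s/s')S_q$ below $\theta$, and $1-S_q\ge\frac{1-s'}{1-s}(1-S_p)$ above $\theta$. Hence
$$d(p,q)\le\max\Big\{1-\frac s{s'},\ 1-\frac{1-s'}{1-s}\Big\}\le\ln\frac{s'}{1-s'}-\ln\frac s{1-s}. \tag{6}$$

Take $t_1\le t_2$ and $v\le v'$, where one of $v,v'$ is $v_0$. Let $\lambda$ be the part of $\ell$ accumulated between $t_1$ and $t_2$. By continuity, choose $\theta$ and $\eta$ with
$$\Pr(c>\theta\mid t_1,v')=\Pr(c\le\theta\mid t_2,v)=\eta .$$

The distributions $M_t=\frac12(K_{t,v}+K_{t,v'})$ increase in the likelihood order. For $t_1\le t\le t_2$, their tails at $\theta$ lie in $[\eta/2,1-\eta/2]$. By Lemma 1(a), their consecutive distances sum to at least $\lambda/2$. If $\eta>0$, summing (6) gives $\lambda/2\le2\ln(2/\eta)$. In either case, $\eta\le2e^{-\lambda/4}$.

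Now compare $P=\frac12(K_{t_1,v}+K_{t_2,v})$ with $P'=\frac12(K_{t_1,v'}+K_{t_2,v'})$. We have $P\preceq P'$, and both tails at $\theta$ lie in $[(1-\eta)/2,(1+\eta)/2]$. The first bound in (6) gives $d(P,P')\le2\eta$, which is also trivially true if $\eta=1$. By Lemma 1(a),
$$d(K_{t,v},K_{t,v'})\le4\eta\le8e^{-\lambda/4}\qquad\text{for }t\in\{t_1,t_2\}.$$

Every $t$ is an endpoint of an interval with $\lambda\ge\ell/2$. Comparing $v_0$ with the lowest and highest values of $b$ completes the proof. □

Merging adjacent outcomes preserves the likelihood order, so these limits also apply to finite discretizations of real-valued models. In particular, the model $c=a+b+\text{noise}$ with real $a$ and $b$ fails the hypothesis of Theorem 2 for every distribution of the noise.

## Strong Qualitative Influence

The triple test suggests a remedy: compare each change in a table with every row of that table.

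**Definition 5 (strong influence)** *A parent $a$ has a strong positive influence on $c$ if*
$$K_y\preceq K_{x'}-K_x$$
*for every configuration $y$ and every pair $x,x'$ in which $x'$ is obtained from $x$ by raising $a$.*

*The revised criterion calls an arc positive if its influence is strong and positive, or if it is the only arc into its node and the rows increase in the likelihood order.*

Taking $y=x$ shows that a strong influence satisfies the likelihood order, and hence Definition 1. For a node with two possible outcomes, the displayed condition reduces to Definition 1. So the revised criterion is conservative. Theorem 5 below shows that it is sound.

**Theorem 3 (one bit)** *For a node with binary parents, the following are equivalent.*

*(a) Some sound conservative criterion makes all its incoming arcs positive.*

*(b) Its table passes the triple test.*

*(c) All its parents have strong positive influences.*

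*Under (c), even with multivalued parents, $K_x\le K_{\mathbf 0}+K_{\mathbf 1}$ for all $x$. Hence $N\le2$, and the node carries at most one bit about its parents.*

**Proof:** Lemma 2 shows that (a) implies (b). That (c) implies (a) follows from Theorem 5, whose proof does not use the present theorem. Under either (b) or (c) we have $K_{\mathbf 1}\preceq K_x-K_{\mathbf 0}$. The argument for (2) then gives $K_x\le K_{\mathbf 0}+K_{\mathbf 1}$.

It remains to derive (c) from (b). Fix outcomes $i<j$, and put $k_y=(K_y(i),K_y(j))$. We claim that $k_y$ is a nonnegative combination of $k_{\mathbf 0}$ and $k_{\mathbf 1}$.

- If both are nonzero, this follows from $K_{\mathbf 0}\preceq K_y\preceq K_{\mathbf 1}$.
- If only $k_{\mathbf 0}$ is zero, the relations $K_y\preceq K_{\mathbf 1}$ and $K_{\mathbf 1}\preceq K_y-K_{\mathbf 0}$ make $k_y$ proportional to $k_{\mathbf 1}$. The case where only $k_{\mathbf 1}$ is zero is its mirror image.
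- If both are zero, so is $k_y$, by the bound just proved.

With binary parents, $(\mathbf 0,x,x')$ and $(x,x',\mathbf 1)$ are triples whenever $x\le x'$. So the inequality in Definition 5 for the pair $(i,j)$ holds at $y=\mathbf 0$ and $y=\mathbf 1$. It is linear in $k_y$, so it holds for all $y$. □

Strong influences include familiar models of graded outcomes, provided that the effects are moderate. In the *proportional odds* model, the log-odds of $c>i$ are $z(x)-\theta_i$, for a predictor $z$ and increasing cut-points $\theta_i$.

**Theorem 4 (proportional odds)** *If $z$ is nondecreasing and $e^{z(\mathbf 1)-z(\mathbf 0)}\le2$, all influences are strong and positive, for any cut-points. The constant $2$ cannot be increased, even for two binary parents.*

**Proof:** The outcome is obtained by cutting into intervals a positive variable with density $f_u(y)=u/(u+y)^2$, where $u=e^{z(x)}$. We have
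$$\frac{\partial}{\partial y}\,\frac{\partial_uf_u(y)}{f_v(y)}
=\frac{2(y+v)}{v(y+u)^4}\,\big[(2u-v)y+u(2v-u)\big].$$
This is nonnegative when $\frac12\le u/v\le2$. Integrating over $u$, and then over the outcome intervals, gives Definition 5.

If $v>2u$, the derivative is negative for large $y$. Place two outcome intervals in that range. Let $e^z$ take the values $u$, $u+h$, and $v$ at $(0,0)$, $(1,0)$, and $(1,1)$. For small $h>0$, the first condition in (1) fails. □

## Qualitative Belief Propagation

We now prove that the revised criterion supports propagation in arbitrary graphs. Let $O$ be a possibly empty set of nodes that have already been observed. All probabilities below are conditional on their values. We use the pointwise form of product synergy [Wellman and Henrion, 1993], which is implied by the form in [Druzdzel and Henrion, 1993a].

**Definition 6 (product synergy)** *Two parents of an observed node have positive product synergy if the likelihood $\phi$ of its observed value satisfies*
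$$\phi(t',v',x)\,\phi(t,v,x)\ge\phi(t',v,x)\,\phi(t,v',x)$$
*for all their values $t<t'$ and $v<v'$, and all values $x$ of the other parents. Negative and zero synergy are defined with $\le$ and $=$.*

**Definition 7 (intercausal link)** *Two unobserved nodes have an intercausal link for each common child that is observed or has an observed descendant. Its sign is the product synergy if the child is observed, and $?$ otherwise.*

**Definition 8 (evidential trail)** *An evidential trail is a path through distinct unobserved nodes, using arcs and intercausal links, on which no two arcs meet head-to-head.*

When $O$ is empty, these are the evidential trails of Druzdzel and Henrion. Otherwise the common child of an intercausal link does not count as visited, so a trail may use it again. Their message-passing procedure treats such links in the same way.

**Theorem 5 (evidential trails)** *Let the arcs be signed by the revised criterion. Assume that the tables of the observed nodes and their ancestors are strictly positive. If every evidential trail between distinct unobserved nodes $e$ and $n$ is positive, then*
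$$\Pr(n\mid e=t)\preceq\Pr(n\mid e=t')$$
*for all $t<t'$ of positive probability, and the same holds with $e$ and $n$ exchanged.*

Reversing $n$ gives the result for negative trails. If there is no trail, both results apply, and the nodes are independent. The conclusion is the same likelihood order that the criterion requires of a single arc.

The proof uses a covariance lemma in a slightly more general setting. A *mixed model* has two parts.

- The first is a set $A$ of variables with a strictly positive joint distribution and undirected signed links. With the rest of $A$ fixed, the log odds ratios of a linked pair have the sign of the link. Those of an unlinked pair are zero. Thus different components of $A$ are independent.
- The remaining variables are generated along a directed acyclic graph, with signs as in Definition 1. Arcs may leave $A$, but none enters it.

A *probe* is a real function of the variables. We draw it as a childless node outside $A$, with arcs signed according to its monotonicity in its arguments. A path is *open* if it is simple and has no head-to-head node outside $A$.

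**Lemma 3 (covariance)** *In a mixed model:*

*(a) If all open paths between probes $f$ and $g$ are positive, then $\operatorname{Cov}(f,g)\ge0$.*

*(b) If $w\in A$ and all open paths from $w$ to a probe $g$ are positive, then $\mathrm E[g\mid w]$ is nondecreasing.*

Part (a) combines a rule of the kind given by VanderWeele and Robins [2010] with the inequality of Fortuin *et al.* [1971]. Conditioning on one variable is the classical method for such results [Esary *et al.*, 1967]. Continuing from the neighbors of a deleted node is in the spirit of Weitz [2006].

**Proof:** Generate each variable outside $A$ by applying the quantile function of its table to an independent uniform number. For any variable $w$, let $g^t$ be the value of $g$ obtained when all arcs leaving $w$ carry the value $t$. If all directed paths from $w$ to $g$ are positive, then
$$g^t\le g^{t'}\qquad\text{for }t<t' . \tag{7}$$
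Indeed, for each node on such a path, all directed paths from $w$ to that node have the same sign. Reverse the nodes for which this sign is negative. All arcs on these paths become positive, and (7) follows by induction along the arcs.

We prove (a) and (b) together by induction on the number of variables. With no variables there is nothing to prove.

*Part (b).* Fix $t<t'$, and let $\mathrm E_t$ denote expectation given $w=t$. For a configuration $x$ of $A\setminus\{w\}$, put
$$\rho(x)=\Pr(t',x)/\Pr(t,x).$$
This is a probe whose arcs have the signs of the links at $w$. Consider the smaller model in which $A$ is conditioned on $w=t$ and the arcs leaving $w$ carry $t'$. Its open paths from $\rho$ to $g^{t'}$ correspond to open paths from $w$ to $g$. By (a) for this model, and by (7),
$$\mathrm E[g\mid w=t']=\frac{\mathrm E_t[\rho\, g^{t'}]}{\mathrm E_t[\rho]}\ \ge\ \mathrm E_t[g^{t'}]\ \ge\ \mathrm E[g\mid w=t].$$

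*Part (a).* Delete the variables outside $A$ that are ancestors of neither probe. If there is no open path, the probes have no common ancestor, and no component of $A$ contains ancestors of both. They are then independent. Otherwise there are two cases.

*Case 1: some open path $P$ from $f$ to $g$ contains a node $w\in A$.* We claim that every open path $Q$ from $w$ to $f$ has the sign of $P[w,f]$. Note that once $Q$ leaves $A$, it follows arcs forward.

Cut $Q$ at its nodes on $P$. Let $Q'$ be one of the pieces, with endpoints $p$ and $p'$, where $p$ is nearer to $f$ on $P$. Replace $P[p,p']$ by $Q'$. The result is a simple path, and it can fail to be open only at $p$ or $p'$.

Suppose that it is head-to-head at $p\notin A$. Then $P$ enters $p$ along an arc and must continue forward. So $p'$ is a descendant of $p$ outside $A$. The piece $Q'$ joins two nodes outside $A$, so it is directed. Since it points into $p$, it closes a directed cycle, which is impossible. The same argument applies at $p'$.

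The new path is therefore open and positive, so $Q'$ has the sign of $P[p,p']$. Multiplying over the pieces proves the claim. The same holds for paths from $w$ to $g$.

The two halves of $P$ have equal signs. By (b), the functions $\mathrm E[f\mid w]$ and $\mathrm E[g\mid w]$ are monotone in the same direction, so their covariance is nonnegative. By induction, $\operatorname{Cov}(f,g\mid w)\ge0$. The law of total covariance gives (a).

*Case 2: no open path between the probes meets $A$.* Among the variables on these paths, let $w$ be earliest in a topological order. An open path $P$ through $w$ consists of directed paths from $w$ to the two probes. Let $D$ consist of the proper ancestors of $w$ and the components of $A$ that contain such ancestors.

We claim that $w$ is the only node outside $D$ with a parent in $D$. Otherwise, take an arc $b\to v$ with $b\in D$ and $v\notin D\cup\{w\}$. Continue along arcs toward a probe until first meeting $P$, say at $p$ on the side of $f$. This continuation avoids $D\cup\{w\}$.

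There is also an open path from $b$ to $w$ inside $D\cup\{w\}$. Going from $f$ to $p$, back to $b$, on to $w$, and then to $g$ gives an open path through $b$. But $b$ lies in $A$ or precedes $w$, a contradiction.

We may therefore sum out $D$ and treat $w$, restricted to its support, as an unlinked member of $A$. This preserves $P$, adds no open paths, and does not increase the number of variables. Case 1 applies. □

**Proof of Theorem 5:** Let $A$ be the set of unobserved ancestors of $O$. Its distribution is proportional to the product of the tables of $A\cup O$. The log odds ratio of a pair is a sum of contributions from arcs and common children. So we obtain a mixed model by treating the arcs inside $A$ as links and merging parallel links by sign addition.

All open paths from $e$ to $n$ are positive. To see this, choose one original arc or link for each step of such a path. If it has head-to-head nodes in $A$, bypassing them by intercausal links gives an evidential trail of sign $?$, contrary to the hypothesis. Otherwise it is itself an evidential trail.

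*Step 1: Lemma 3(b) also holds for $w\notin A$ in these networks.* We use induction on the number of variables. Fix values $t<t'$ of positive probability. By (7),
$$\mathrm E[g\mid w=t']\ge\mathrm E[g^t\mid w=t'].$$
It remains to show that
$$\mathrm E[g^t\mid w=t']\ge\mathrm E[g^t\mid w=t]. \tag{8}$$
This concerns the network in which the arcs leaving $w$ have been replaced by the constant $t$. That network still satisfies the revised criterion, and $w$ is childless in it.

Suppose first that every signed arc into $w$ is strong. Let $K$ be the table of $w$ and $q$ its marginal distribution. Define a function of its parents by
$$f(x)=q(t)K_x(t')-q(t')K_x(t).$$
Since $q$ is a mixture of rows, Definition 5 makes $f$ a probe with the signs of the arcs into $w$. It has mean zero. Putting $f$ in the place of $w$, Lemma 3(a) gives
$$0\le\mathrm E[f g^t]=q(t)q(t')\big(\mathrm E[g^t\mid w=t']-\mathrm E[g^t\mid w=t]\big),$$
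which is (8).

Otherwise $w$ has a single parent $p$, which we may assume is unobserved. If there is no open path from $p$ to $g^t$, induction with both signs shows that $\mathrm E[g^t\mid p]$ is constant. If there is one, all such paths have the sign of $p\to w$. Reversing $p$ if necessary, take this sign to be positive. By induction, with $w$ deleted, $\mathrm E[g^t\mid p]$ is nondecreasing. By Bayes' rule, $\Pr(p\mid w=t)\preceq\Pr(p\mid w=t')$. Since $g^t$ and $w$ are independent given $p$, (8) follows in both cases.

*Step 2: the likelihood order.* The desired conclusion says that all $2\times2$ minors of the joint table of $e$ and $n$ are nonnegative. It is therefore symmetric. Again we use induction on the number of variables.

Suppose that $e,n\in A$. Define $\rho$ for $w=e$ as in Lemma 3. Then
$$\frac{\Pr(e=t',n)}{\Pr(e=t,n)}=\mathrm E_t[\rho\mid n],$$
which is nondecreasing by Lemma 3(b).

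Otherwise, exchanging the two nodes if necessary, we may assume that $n\notin A$ and that $n$ is not an ancestor of $e$. Delete the proper descendants of $n$, and let $K$ be its table.

If every signed arc into $n$ is strong, put $q=\Pr(n\mid e=t)$. For outcomes $i<j$, define
$$g(x)=q(i)K_x(j)-q(j)K_x(i).$$
This probe has the signs of the arcs into $n$, and $\mathrm E[g\mid e=t]=0$. By Lemma 3(b) or Step 1, $\mathrm E[g\mid e=t']\ge0$. This is the required inequality for $(i,j)$.

In the remaining case, $n$ has a single parent $p$. The conclusion is immediate if $p$ is observed or $p=e$. If there is no open path from $e$ to $p$, induction gives independence. Otherwise, after reversing $p$ if necessary, the arc $p\to n$ and all those paths are positive. By induction, the joint table of $e$ and $p$ has nonnegative $2\times2$ minors. So does the table of $n$ given $p$, and the Cauchy–Binet formula gives the same for their product. □

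The proof also identifies when the original definition is enough for the rest of the network.

**Theorem 6 (evidence in an ordinary QPN)** *Fix the table of a node $e$ and the signs of its incoming arcs. With no earlier observations, the following are equivalent.*

*(a) In every network that satisfies Definition 1 and contains this node, if all evidential trails from $e$ to $n$ are positive, then $\Pr(n\ge i\mid e)$ is nondecreasing for every $i$.*

*(b) Every arc into $e$ labeled $+$ or $-$ is a strong influence of that sign.*

*Here the given signs are assumed to be valid under Definition 1.*

**Proof:** Assume (b). The strong case of Step 1 uses only Definition 1 at the other nodes. Apply it with $w=e$ and $g$ the indicator of $n\ge i$.

Conversely, let $a\to e$ be positive, and take $x,x',y$ as in Definition 5. Introduce independent binary roots $u$ and $s$. When $s=1$, let the parents of $e$ take configuration $y$. When $s=0$, let them take $x$ or $x'$ according as $u=0$ or $u=1$. Label the arcs leaving $s$ by $?$.

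The only arc leaving $u$ is the positive arc $u\to a$. Hence the only evidential trail from $e$ to $u$ is $e\leftarrow a\leftarrow u$. Applying (a) and letting $\Pr(s=0)\to0$, as in Lemma 2, gives $K_y\preceq K_{x'}-K_x$. □

## Conclusions and Applications

No conservative redefinition of influence makes sign propagation valid for nodes that respond precisely to several causes. With binary parents, the admissible fully signed tables are exactly the strong ones, and they carry at most one bit. With multivalued parents, high resolution forces all parents but one to have exponentially small influence. The two remaining possibilities, strong influences and single-parent likelihood orders, can be combined freely in multiply connected networks.

For model builders, Theorem 6 turns the safety of a first observation into a check on one table. A proportional odds table with a monotone predictor passes when its combined odds ratio is at most two. When a table fails, the observation can still be entered in the form "$c$ is at least $i$." This is a binary child of $c$, so Theorem 6 applies. Theorem 3 shows that no fully signed sensor that is safe in every ordinary QPN has greater capacity than a noiseless binary one.

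Two questions remain open. For multivalued parents, we have bounded the tables that sound criteria can accept, but have not classified them exactly. Theorem 5 also leaves intercausal links through indirectly observed effects unsigned. Conditions for signing such a link are known for a binary effect [Druzdzel and Henrion, 1993b], and it would be useful to extend them to strong influences.

## References

Carter, J.S. 2022. A note on incorrect inferences in non-binary qualitative probabilistic networks. arXiv:2208.09344.

Chambers, C.P., and Healy, P.J. 2011. Reversals of signal-posterior monotonicity for any bounded prior. *Mathematical Social Sciences* 61(3):178–180.

Druzdzel, M.J., and Henrion, M. 1993a. Efficient reasoning in qualitative probabilistic networks. In *Proceedings of AAAI-93*, 548–553.

Druzdzel, M.J., and Henrion, M. 1993b. Intercausal reasoning with uninstantiated ancestor nodes. In *Proceedings of UAI-93*, 317–325.

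Esary, J.D.; Proschan, F.; and Walkup, D.W. 1967. Association of random variables, with applications. *Annals of Mathematical Statistics* 38(5):1466–1474.

Fortuin, C.M.; Kasteleyn, P.W.; and Ginibre, J. 1971. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics* 22:89–103.

Gibbard, A. 1973. Manipulation of voting schemes: A general result. *Econometrica* 41(4):587–601.

Issa, I.; Wagner, A.B.; and Kamath, S. 2020. An operational approach to information leakage. *IEEE Transactions on Information Theory* 66(3):1625–1657.

Lehmann, E.L. 1966. Some concepts of dependence. *Annals of Mathematical Statistics* 37(5):1137–1153.

Milgrom, P.R. 1981. Good news and bad news: Representation theorems and applications. *Bell Journal of Economics* 12(2):380–391.

Satterthwaite, M.A. 1975. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory* 10(2):187–217.

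VanderWeele, T.J., and Robins, J.M. 2010. Signed directed acyclic graphs for causal inference. *Journal of the Royal Statistical Society B* 72(1):111–127.

Weitz, D. 2006. Counting independent sets up to the tree threshold. In *Proceedings of STOC 2006*, 140–149.

Wellman, M.P. 1990. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence* 44(3):257–303.

Wellman, M.P., and Henrion, M. 1993. Explaining "explaining away". *IEEE Transactions on Pattern Analysis and Machine Intelligence* 15(3):287–292.
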